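# Policy Synthesis for State-Bounded Relational Multiagent Systems over the Reals: Decidability Is Independent of ZFC

Claude

*Autonomous unpublished manuscript*

## Abstract

We study policy synthesis for state-bounded relational multiagent systems (RMASs) whose data include the ordered real numbers. A policy is an arbitrary function that tells an agent, from its current local state, which enabled message to send. It wins if all resulting runs satisfy a given LTL objective. Model checking is known to be decidable for these systems. We show that ZFC, if consistent, neither proves nor refutes that the existence of a winning policy is decidable. If $2^{\aleph_0}<\aleph_\omega$, and so in particular under the continuum hypothesis, the problem is $\Sigma^1_1$-hard, already for two agents and a fixed propositional objective. After adding at least $\beth_\omega$ Cohen reals, it is decidable. If ZFC is consistent, the algorithm behind the second result accepts exactly the instances for which ZFC proves that a winning policy exists. A variant of it decides, with no assumption beyond ZFC, whether there is a winning Borel policy.

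## 1 Introduction

We study strategic reasoning in the *relational multiagent systems* (RMASs) of Calvanese, Delzanno, and Montali (2015). The agents of an RMAS own relational databases, send each other messages that carry data, and import new values by calling external services. Data are typed, and a type may be ordered: in the ticket protocol of that paper, tickets are real numbers. An agent that could send several messages selects one by a private policy, which the framework leaves unspecified.

Work on such systems has concentrated on model checking, where this selection is treated as nondeterminism. *State-boundedness* limits the number of objects stored at any one time. It makes model checking decidable for data with equality (Bagheri Hariri et al. 2013; Belardinelli, Lomuscio, and Patrizi 2014) and for dense orders (Calvanese, Delzanno, and Montali 2015), where one abstraction serves both $\mathbb Q$ and $\mathbb R$. Synthesis over ordered data has been investigated for register transducers, which inspect data through a fixed set of predicates (Exibard, Filiot, and Khalimov 2022). When every violation of a specification is finite, Ramsey's theorem often shows that comparing values is all that a solution needs to do (Naor and Stockmeyer 1995; Klin et al. 2015). Section 3 shows that this fails for liveness.

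We ask whether a coalition of agents has a policy that enforces an LTL objective. A policy may depend in any way on an agent's current local state, and selects one of its enabled messages. The scheduler, the other agents and the services are adversarial. Such policies are the memoryless uniform strategies of Schobbens (2004), and in a finite system one can enumerate them.

Our main result is that, for state-bounded RMASs with real data, the decidability of this problem is independent of ZFC, provided that ZFC is consistent. The problem is $\Sigma^1_1$-hard if $2^{\aleph_0}<\aleph_\omega$, and decidable after adding at least $\beth_\omega$ Cohen reals. Among the Cohen extensions of a model of the generalized continuum hypothesis (GCH), the threshold $\aleph_\omega$ is exact. We also obtain two algorithms that apply in every model. One decides whether ZFC (assumed consistent) *proves* that the coalition can win. The other decides whether the coalition can win with a Borel policy.

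The lower bound turns a colouring idea of Baumgartner (1986), lifted to $\aleph_n$ by Raghavan and Todorčević (2023), into a requirement that forces every winning policy to encode a tiling. The upper bound uses indiscernible forcing conditions, in the tradition of Shelah (1992) and Lambie-Hanson and Zucker (2024). It replaces an arbitrary winning policy by a finite table, whose correctness we show to be decidable.

## 2 Relational Multiagent Systems with Policies

### 2.1 Data Types and Agents

We recall the part of the RMAS framework that we need. In this paper, each *data type* is a disjoint copy of $\langle\mathbb R,\{<,=\}\rangle$, of $\langle\mathbb Q,\{<,=\}\rangle$, or of a countably infinite set with equality, such as the set of agent names. *Facets* restrict a type through comparisons with constants. An RMAS mentions finitely many constants, and the numerical ones are rational.

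An RMAS has finitely many *agent specifications*. A *state* gives each active agent a specification and a finite database. The *institutional agent* $\mathsf{inst}$ is always active and stores the names of all active agents. The *communicative rules* of an agent are queries on its own database. Their answers are the messages, with payload and addressee, that it may send.

In a transition, one agent sends such a message, and sender and receiver modify their databases according to their *update rules*. An update may call *services*, which return arbitrary objects of their output facets. It is rolled back if it violates a constraint. Queries and constraints are domain-independent first-order formulae over database relations, comparisons and constants.

An RMAS is *state-bounded*, with a given bound, if no database in a reachable state holds more objects than that bound. The number of active agents is then bounded too.

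### 2.2 Policies and Objectives

The *view* of an agent consists of its name, its specification and its current database. The *options* of a view are the finitely many messages enabled by its communicative rules. A *coalition* is a set of specifications, and its members are the agents that follow one of them. A *policy* selects one option for each view of a member that has options. It is *Borel* if the selection is a Borel function of the objects of real type in the view, when the rest of the view is fixed.

A *play* of a policy is an infinite sequence of states that starts in the initial state. At each step the environment chooses *(i)* an active agent, *(ii)* one of its options, which for a member must be the selected one, and *(iii)* the results of the service calls. If no transition results, for instance because the agent has no option, the state is repeated.

An *objective* is an LTL formula whose atoms are closed queries on the agents' databases. A policy *wins* if all its plays satisfy the objective. An instance of the *synthesis problem* consists of a state-bounded RMAS with its bound, a coalition and an objective. The question is whether some policy wins.

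## 3 Modeling with Policies

We first give a compact notation for what can be required of a policy. A *test* consists of:

1. finitely many control states, some initial and some accepting;
2. a tuple $\vec x$ of registers, each of sort *rational* or *real*;
3. finitely many *colour symbols*, each with a list of argument sorts and a finite nonempty set of values;
4. finitely many transitions $(s,\gamma,s')$.

The guard $\gamma$ speaks about the old and new register contents $\vec x,\vec x'$. It is a Boolean combination of atoms $u<v$, with $u,v$ of the same sort, and atoms $\chi(\vec u)=c$, with $\chi$ a colour symbol.

A *colouring* over a pair $(A,B)$ of linear orders interprets the two sorts by $A$ and $B$, and the colour symbols by arbitrary functions. A *configuration* is a control state with register contents. An *accepting run* starts in an initial state with arbitrary contents, follows the transitions, and visits accepting states infinitely often. A colouring *passes* if there is no accepting run. The test is *solvable* if some colouring over $(\mathbb Q,\mathbb R)$ passes.

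The pullback of a passing colouring along order embeddings $A'\to A$ and $B'\to B$ passes as well, because the embeddings map its runs to runs of the original.

**Theorem 3.1.** *(i) From an instance of the synthesis problem one can compute a test that is solvable iff some policy wins. It is passed by a Borel colouring iff some Borel policy wins.*

*(ii) From a test that uses only the real sort one can compute an instance in which some policy wins iff the test is solvable. The instance has two agents and the objective $\mathsf{FG}\,\mathit{Flag}\lor\mathsf{FG}\,\neg\mathit{Flag}$.*

*Proof.* (i) Give each equality type a dense order without endpoints. The constants cut the types into finitely many open intervals, called *regions*. Identify each region with $\mathbb Q$ or $\mathbb R$ by an order isomorphism.

A reachable state is then described by register contents and one of finitely many *shapes*. The shape is the state with its non-constant objects replaced by register names, together with their regions and their order. By domain independence, it determines the answers to all queries. A transition makes boundedly many service calls, so guards can describe the transitions if the results are put in further registers.

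A view can be written uniquely as a shape applied to the list of its non-constant objects, sorted by region and then by value. Its shape determines its options, as expressions in this list. For each shape of a member's view with options, introduce a colour symbol whose values are these expressions. Policies now correspond to colourings, up to values on unsorted tuples, which are never consulted. The correspondence preserves being Borel.

Let the guards require that members follow the colouring, and take the product with a Büchi automaton for the negated objective. The accepting runs describe exactly the plays that violate the objective.

(ii) The agent $\mathsf{inst}$ simulates the test, and the second agent is the only member of the coalition. Agent $\mathsf{inst}$ keeps the control state in propositions and the old and new register contents in unary relations. It obtains contents from one nullary service per register.

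To evaluate $\chi(\vec u)$, it sends $\vec u$ in a message named $\chi$ and waits. The member stores this query and then has one option for each value of $\chi$. It deletes the query when it answers. Its policies are therefore exactly the colourings.

After evaluating all atoms, $\mathsf{inst}$ takes any transition whose guard holds, and stops if there is none. It toggles $\mathit{Flag}$ on entering an accepting state. The system is state-bounded, and some play toggles $\mathit{Flag}$ infinitely often iff there is an accepting run. ∎

A test can look for a counterexample to any universal sentence about the order and the colour symbols. For quantifier-free $\varphi$, it can also look for a tuple $\vec w$ and an infinite sequence $(\vec z_i)$ with $\varphi(\vec w,\vec z_i,\vec z_{i+1})$ for all $i$. A disjoint union of tests imposes all their requirements. We therefore describe tests by listing universal sentences and forbidden sequences.

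Fix an enumeration $q_0,q_1,\dots$ of $\mathbb Q$, and write $q_i\prec q_j$ for $i<j$. For distinct reals $x,y$, let $x\wedge y$ be the $\prec$-least rational in the closed interval between them.

**Example 3.1 (Auctions).** An auctioneer decides whether a raise from $x$ to $y>x$ is sufficient, compared with a reference raise from $u$ to $v>u$. Of any two raises, one must be sufficient compared with the other. There must be no infinite sequence of bids whose raises are all sufficient compared with one reference.

A policy that only compares values fails. Take two disjoint raises, the first sufficient compared with the second. An infinite increasing sequence inside the first is then accepted. However, the Borel policy that accepts iff $x\wedge y\preceq u\wedge v$ succeeds. Each accepted raise contains one of finitely many rationals, and each rational lies in at most two raises of the sequence. ∎

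**Example 3.2 (Settling on an offer).** An agent picks one element from each pair $\{x,y\}$ of offers. There must be no infinite sequence in which each offer is picked over the previous one. The solutions are exactly the well-orders of $\mathbb R$. So a solution exists, but none is Borel. ∎

**Example 3.3 (Countability).** Require a total preorder on $\mathbb R^k$ to have no infinite strictly monotone sequence that is bounded above. Every infinite linear order contains an infinite monotone sequence. Hence each class has finitely many classes below it, and there are countably many classes. Conversely, every map $\mathbb R^k\to\mathbb N$ induces such a preorder. A test can thus demand a partition of $\mathbb R^k$ into countably many classes. ∎

## 4 Tables

We now describe a finite family of candidate solutions. It combines the operation of Example 3.1 with the well-order of Example 3.2.

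A *ranked set* has a linear order $<$ and a well-order $\prec$. In it, $x\wedge y$ is the $\prec$-least element of the closed interval between $x$ and $y$. Our enumeration makes $\mathbb Q$ a ranked set. A *ranking* is a well-order of $\mathbb R$ that begins with $q_0,q_1,\dots$. It makes $\mathbb R$ a ranked set, with $\wedge$ as in Section 3.

A subset is *closed* if it is closed under $\wedge$. For a finite subset it suffices to check $<$-adjacent elements. Initial segments always refer to $\prec$. The union of a closed set and an initial segment is closed. An *embedding* is an injection that preserves both orders and has a closed image.

The *closure* of a $d$-tuple consists of its entries and the meets of $<$-adjacent entries, so it has at most $2d$ elements. The *type* of the tuple is the isomorphism class of its closure, with both orders and with the entries marked. There are finitely many types of each length. Embeddings preserve types, and a type determines the types of subtuples.

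A *table* for a test assigns a value to each colour symbol and each type of the appropriate length. Together with a ranking, it defines a colouring over $(\mathbb Q,\mathbb I)$, where $\mathbb I$ is the set of irrationals. The table is *safe* if this colouring passes for every ranking. It is *neutral* if it gives equal values to types that differ only in how $\prec$ orders the real arguments among themselves.

The map $x\mapsto\sum_{q_i<x}2^{-i^2}$ is a Borel order embedding of $\mathbb R$ into $\mathbb I$. By pulling back along it, we see that a test with a safe table is solvable. If the table is also neutral, the resulting colouring is Borel.

**Theorem 4.1.** *It is decidable whether a table is safe.*

We first prove two lemmas on ranked sets. We then treat runs over $\mathbb Q$, and finally add the irrationals.

**Lemma 4.2.** *Let $E$ be a finite ranked set or $\mathbb Q$, and let $L$ be a finite initial segment of $E$. Every embedding $f:L\to\mathbb Q$ extends to $E$.*

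*Proof.* It suffices to extend $f$ to the next element $x$, and we may assume $L\neq\emptyset$. Let $c'$ be the $\prec$-larger of the $<$-neighbours of $x$ in $L$, or the only neighbour. By symmetry, assume $x<c'$. Choose $y<f(c')$ so close to $f(c')$ that all of $[y,f(c'))$ is $\prec$-above $f(L)$, and put $f(x)=y$.

Both orders are preserved, and $y\wedge f(c')=f(c')$. If $c$ is the other neighbour, then $f(c)\wedge f(c')=f(c)$, whence $f(c)\wedge y=f(c)$. So the image is closed. ∎

**Lemma 4.3.** *Let $E,E'$ be finite ranked sets that agree on $C=E\cap E'$, and let $C$ be closed in both. The orders extend to $E\cup E'$ so that $E$ and $E'$ are closed. A given initial segment $L$ of $E$ can be kept initial, provided that no element of $E'\setminus C$ is $\prec$-below an element of $L\cap C$.*

*Proof.* Let $x$ be $\prec$-least in $E'\setminus C$. Then $C\cup\{x\}$ is closed in $E'$. By induction, it suffices to insert $x$ into $E$ so that $E$ and $C\cup\{x\}$ are closed and $L$ remains initial.

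In $\prec$, put $x$ immediately below the least element of $C$ that lies above it in $E'$, or on top if there is none. This puts it above $L$.

For $<$, let $c<x<c'$ be the neighbours of $x$ in $C$. Treat a missing neighbour as an imaginary endpoint that is $\prec$-below all elements. By symmetry, assume that $c$ is imaginary or $c\prec c'$. As $C$ is closed, $c$ is $\prec$-below $x$ and below every element of $E$ strictly between $c$ and $c'$.

Among $c$ and those elements, let $u$ be the rightmost with $u\prec x$, and put $x$ immediately to its right. Then $E$ is closed because $u\prec x$. The set $C\cup\{x\}$ is closed because $c$ is $\prec$-least in $[c,x]$, and everything strictly between $x$ and $c'$ is $\prec$-above $x$. ∎

A *type automaton* is a Büchi automaton with registers over $\mathbb Q$, whose guards are sets of types of $\vec x\vec x'$. We use a loop criterion, as is done for related domains by Demri and D'Souza (2007) and by Kartzow and Weidner (2015).

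**Lemma 4.4.** *It is decidable whether a type automaton has an accepting run.*

*Proof.* By Lemma 4.2 every finite ranked set embeds in $\mathbb Q$, so the types can be listed. By Lemmas 4.3 and 4.2, a finite sequence of step types is realized by a run whenever consecutive types agree on their common tuple. Finite runs are thus described by the paths of a computable finite graph. By copying $\vec x$ into extra registers that never change afterwards, we can also compute the types of $\vec x\vec x'$ for all runs of the form

$$\text{initial configuration}\ \to^*\ (s,\vec x)\ \to^+\ (s,\vec x'),\qquad s\text{ accepting}.\tag{1}$$

Suppose that $\vec x$ and $\vec x'$ have the same type. Let $a\mapsto a'$ be the isomorphism between their closures $A$ and $A'$, and let $A_0$ be its set of fixed points. Call $\vec x\vec x'$ *repeatable* if, for every $a\in A\setminus A_0$:

- (a) $a\wedge a'$ is $\prec$-above all of $A_0$;
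- (b) $a'$ is $\prec$-above all of $A$.

This depends only on the type of $\vec x\vec x'$. We show that an accepting run exists iff there is a run (1) with $\vec x\vec x'$ repeatable.

Given an accepting run, select infinitely many configurations with the same accepting state and the same type. Thin them out so that each element of the closure is either constant or never repeats. Let $B$ be the least initial segment that contains the constant elements. Since $B$ is finite, we can thin out again so that each other element stays in one interval of $\mathbb Q\setminus B$. The first remaining configuration and a sufficiently late one satisfy (a) and (b).

Conversely, take a run (1) with $\vec x\vec x'$ repeatable. Let $B\subseteq L$ be the least initial segments of $\mathbb Q$ that contain $A_0$ and $A$, respectively. Let $E$ be the closure of $L$ together with all values of the run.

By (a), the map that fixes $B$ and sends $a$ to $a'$ is an isomorphism between the closed sets $B\cup A$ and $C=B\cup A'$. Using new elements, extend it to an isomorphism $\lambda:L\to E'$ with $E'\cap E=C$. By (b) we have $L\cap C=B$, which is initial in $E'$. So Lemma 4.3 makes $E\cup E'$ a ranked set in which $L$ is initial.

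By Lemma 4.2, the identity on $L$ extends to an embedding $j:E\cup E'\to\mathbb Q$, and $j\lambda$ extends to an embedding $\sigma:\mathbb Q\to\mathbb Q$. The image of (1) under $j$ reaches $(s,\vec x)$ and continues to $(s,\sigma\vec x)$. Appending the images of this second part under $\sigma,\sigma^2,\dots$ gives an accepting run. ∎

*Proof of Theorem 4.1.* Under a table, the truth of a guard depends only on the type of $\vec x\vec x'$. We construct a type automaton that has an accepting run iff the table is unsafe. It represents an irrational by a *token*, which carries a nondegenerate closed interval with rational endpoints.

Consider finitely many such intervals and finitely many rational points, and call them *items*. They are *separated* if they are pairwise disjoint and, for any two distinct items, the $\prec$-least rational of their convex hull lies in none of the intervals. Choose an irrational in each interval of a separated family. The meet of the values of two items is then the least rational of their hull, whatever the choice. So the type of the values is determined by the type of the points and endpoints, together with the $\prec$-order of the irrationals. Conversely, in any finite set of reals, sufficiently small intervals around the irrationals give a separated family.

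The automaton stores the intervals in registers. Its control state records which token each real register holds, and a linear order $\prec$ on these tokens. It simulates a step as follows.

1. It shrinks each interval $[l,r]$ so that $l\wedge r$ strictly increases in $\prec$.
2. It guesses the new rational values, and an old or a new token for each real register.
3. It extends $\prec$ to a linear order on the old and new tokens.
4. It checks that all items are separated and that the resulting type satisfies the guard. It then discards the tokens that are no longer held.

A *descending thread* picks one held token at each time from some time on, so that the picks never increase in the guessed orders and decrease infinitely often. As in size-change termination (Lee, Jones, and Ben-Amram 2001), a Büchi automaton reading the guessed orders can recognize that such a thread exists. We take the product with its complement.

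An accepting run of the test under some ranking can clearly be simulated, and has no descending thread. Conversely, take an accepting run of the simulation. If a token is held forever, its intervals have a common point, which is irrational by step 1. We can therefore give all tokens distinct irrational values that lie in all their intervals: the permanent tokens eventually have disjoint intervals, and every other token leaves uncountably many choices.

Consecutive guessed orders agree on their common tokens, so all of them extend to one linear order. We claim that the transitive closure of their union is well-founded. Otherwise there are distinct tokens $u_0\succ u_1\succ\cdots$ such that consecutive ones are compared in some step. Only finitely many tokens are permanent, so we may assume that no $u_i$ is.

For $t$ after the creation of $u_0$, let $i(t)$ be the least $i$ such that $u_i$ is held at some time $\ge t$. Then $u_{i(t)}$ is held at time $t$, since it is either $u_0$ or was compared with a token held only before $t$. The function $i$ is nondecreasing and unbounded, so these tokens form a descending thread. This proves the claim.

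The guessed orders thus extend to a ranking. Under this ranking, the chosen values form an accepting run of the test. ∎

## 5 Decidability of Synthesis

We now turn to the main result.

**Theorem 5.1.** *If ZFC is consistent, it neither proves nor refutes that the synthesis problem is decidable.*

This follows from Theorems 5.2 and 5.3 below, since the continuum hypothesis is consistent relative to ZFC, and so is every statement forced by adding Cohen reals. For forcing we follow Kunen (1980).

### 5.1 RMASs over a Small Continuum

**Theorem 5.2.** *If $2^{\aleph_0}<\aleph_\omega$, the synthesis problem is $\Sigma^1_1$-hard, even for two agents and the objective $\mathsf{FG}\,\mathit{Flag}\lor\mathsf{FG}\,\neg\mathit{Flag}$.*

*Proof.* Let $|\mathbb R|=\aleph_n$, where $1\le n<\omega$. We use the following theorem of Kuratowski (1951). A set $D$ has size at most $\aleph_m$ iff one can assign a countable set $F(a)$ to every $m$-element subset $a$ of $D$, so that every $(m+1)$-element subset $b$ has an element $\beta\in F(b\setminus\{\beta\})$.

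We reduce from recurrent tiling, which is $\Sigma^1_1$-complete (Harel 1985). An instance consists of a finite set $T$, relations $\mathit{Hor},\mathit{Ver}\subseteq T^2$, and $t_*\in T$. It asks for a map $f:\mathbb N^2\to T$ such that

$$(f(i,j),f(i+1,j))\in\mathit{Hor}\quad\text{and}\quad(f(i,j),f(i,j+1))\in\mathit{Ver}$$

for all $i,j$, and $f(i,0)=t_*$ for infinitely many $i$. By Theorem 3.1(ii), it suffices to construct a test.

Let $b$ range over the $n$-element sets of reals, represented by increasing tuples. The colour symbols describe, for each $b$:

- a set $C_b\subseteq\mathbb R$ and a set of *nodes* $N_b\subseteq\mathbb R^2$;
- a set $U_b(x,y)\subseteq\mathbb R$ for each pair $(x,y)$;
- a value $t_b(p,q)\in T\cup\{\bot\}$ for all $p,q\in\mathbb R^2$.

Write $(x,y)\to_b(y,z)$ if $(x,y)\in N_b$, $z\in C_b\cap U_b(x,y)$ and $z\ne x$. We impose the following requirements, all of which are expressible by Section 3.

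- **(R1)** Among any $n+1$ distinct reals, one lies in $C_b$, where $b$ is the set of the others.
- **(R2)** The tuples $(b,x,y)$ are partitioned into countably many classes, as in Example 3.3. Tuples in the same class have the same set $U_b(x,y)$.
- **(R3)** For distinct $x,y\in C_b$, at least one of $(x,y)$ and $(y,x)$ is in $N_b$. If $(x,y)\in N_b$, then $x\in U_b(x,y)$. If $p\to_b p'$, then $p'\in N_b$.
- **(R4)** For $p\in N_b$ we have $t_b(p,p)\ne\bot$. If $t_b(p,q)\ne\bot$ and $q\to_b q'$, then $(t_b(p,q),t_b(p,q'))\in\mathit{Ver}$. If in addition $p\to_b p'$, then $(t_b(p,q),t_b(p',q'))\in\mathit{Hor}$.
- **(R5)** There is no infinite path $p_0\to_b p_1\to_b\cdots$ with $t_b(p_i,p_i)\ne t_*$ for all $i$.

*From a tiling to a solution.* Kuratowski's theorem gives countable sets $C_b$ that satisfy (R1). For each $b$, fix an injection $e:C_b\to\mathbb N$, and put $N_b=\{(x,y)\in C_b^2\mid e(x)<e(y)\}$.

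For each $y\in C_b$, only finitely many $x\in C_b$ have $e(x)\le e(y)$. Choose for them pairwise disjoint open intervals $U_b(x,y)\ni x$ with rational endpoints. Let all other sets $U_b(x,y)$ be empty. Only countably many sets are used, so (R2) can be met.

If $(x,y)\to_b(y,z)$, disjointness gives $e(z)>e(y)$, so (R3) holds. Disjointness also shows that $(y,z)$ determines $x$. Thus every node has at most one predecessor, and backward paths are finite because $e$ decreases along them. Every node $p$ therefore has a depth $d(p)$, which grows by exactly one along $\to_b$.

Put $t_b(p,q)=f(d(p),d(q)-d(p))$ for nodes with $d(p)\le d(q)$, and $\bot$ otherwise. This satisfies (R4) and (R5).

*From a solution to a tiling.* By (R2), the sets $U_b(x,y)$ form a countable family $\mathcal U$. Call a set *crowded* if it has at least two points and no member of $\mathcal U$ meets it in exactly one point.

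Every uncountable $Y\subseteq\mathbb R$ has a countable crowded subset. To see this, remove from $Y$ all countable sets of the form $U\cap Y$ with $U\in\mathcal U$. The remainder $Y'$ is uncountable, and each $U\cap Y'$ is empty or uncountable. Now pick two points from $Y'$, and two from each nonempty $U\cap Y'$.

We claim that some $C_b$ contains a crowded set $X$. This is clear if some $C_b$ is uncountable. Otherwise, take any countable crowded set $X$, and for each $(n-1)$-element set $a$ put

$$F(a)=X\cup\bigcup_{x\in X\setminus a}C_{a\cup\{x\}}.$$

These sets are countable and $|\mathbb R|>\aleph_{n-1}$. By Kuratowski's theorem, some $n$-element set $b$ has no element $\beta\in F(b\setminus\{\beta\})$. Then $b$ is disjoint from $X$. For $x\in X$, the only way for $b\cup\{x\}$ to satisfy (R1) is that $x\in C_b$. This proves the claim.

By (R3) there is a node $(x_0,x_1)\in X^2$. Given a node $p_i=(x_i,x_{i+1})\in X^2$, the set $U_b(x_i,x_{i+1})$ contains $x_i$, and hence another point $x_{i+2}$ of $X$. Then $p_{i+1}=(x_{i+1},x_{i+2})$ is a node with $p_i\to_b p_{i+1}$.

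By (R4), $f(i,j)=t_b(p_i,p_{i+j})$ is a tiling. Applying (R5) to the tails of the path shows that $f(i,0)=t_*$ infinitely often. ∎

### 5.2 RMASs in Cohen Extensions

Let $\mathbb P_\kappa$ be the forcing that adds $\kappa$ Cohen reals $\dot c_\alpha$. Its conditions are the finite partial maps from $\kappa\times\omega$ to $\{0,1\}$. We call the elements of $\kappa\times\omega$ *sites*. We identify $2^\omega$ with the middle-thirds set, so that its order is lexicographic.

**Theorem 5.3.** *If $\kappa\ge\beth_\omega$, then $\mathbb P_\kappa$ forces that a test is solvable iff it has a safe table, and hence that the synthesis problem is decidable.*

The proof goes through an intermediate kind of solution. Let $K\subseteq\mathbb R$ be homeomorphic to $2^\omega$. An *ordered colouring* over $(\mathbb Q,K)$ assigns a value to each argument tuple together with a linear order on its distinct real entries. This order need not be $<$. Every well-order of $K$ turns an ordered colouring into a colouring.

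A *continuous solution* of a test is an ordered colouring, over some such $K$, with two properties:

- its values do not change when the distinct real entries move slightly within $K$, keeping their places in the given linear order;
- it passes for every well-order of $K$.

We first obtain a continuous solution, and then extract a table from it.

**Lemma 5.4.** *Let $\kappa\ge\beth_\omega$. If some condition of $\mathbb P_\kappa$ forces that a test is solvable, then the test has a continuous solution in the ground model.*

*Proof.* By weak homogeneity, the empty condition forces solvability. Let $\dot\chi$ name a passing colouring.

**Ranks.** In the extension, write $c\leadsto c'$ if a finite run leads from configuration $c$ to $c'$ and takes at least one step from an accepting state. There is no infinite $\leadsto$-sequence of reachable configurations. Put $\rho(c)=\sup\{\rho(c')+1\mid c\leadsto c'\}$ for reachable $c$, and $\rho(c)=\infty$ otherwise. The following is forced.

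> (∗) On initial configurations, $\rho$ is an ordinal. If $\rho(c)$ is an ordinal and $c\to c'$, then $\rho(c')$ is an ordinal and $\rho(c')\le\rho(c)$. The inequality is strict if $c$ is accepting.

From here on we work in the ground model.

**Questions.** Let $n\ge2$ bound the number of registers and the arities of the colour symbols. For $0\le m\le n$, a *question* about distinct reals $z_1,\dots,z_m$ asks for one of the following:

- (a) the colour of a given argument tuple, built from rationals and $z_1,\dots,z_m$;
- (b) a given digit of $z_1$ if $m=1$, or the first position where $z_1$ and $z_2$ differ if $m=2$;
- (c) the value of $\rho$ on a given configuration, built from rationals and $z_1,\dots,z_m$.

Number the countably many questions for each $m$. For $a=\{\alpha_1<\dots<\alpha_m\}\subseteq\kappa$, choose a maximal antichain of conditions that decide question $j$ about $\dot c_{\alpha_1},\dots,\dot c_{\alpha_m}$. It is countable, so list it as $(p^a_{j,l})_{l<\omega}$. Let $(w_i(a))_{i<\omega}$ be a list of sites that includes all sites used by the conditions $p^a_{j,l}$. Both lists may have repetitions.

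**Indiscernibles.** By the theorem of Erdős and Rado (1956), every colouring of the $2n$-element subsets of $\beth_{2n}^+$ with $2^{\aleph_0}$ colours has an uncountable homogeneous set. Hence there is $H\subseteq\kappa$ of order type $\omega_1$ such that, for subsets $a,b\subseteq H$ of size at most $n$:

- whether $w_i(a)=w_{i'}(b)$ depends only on $i$, $i'$ and the order type of the pair $(a,b)$;
- the partial map $i\mapsto p^a_{j,l}(w_i(a))$ depends only on $j$, $l$ and $|a|$;
- for questions (a) and (b), so does the answer forced by $p^a_{j,l}$.

We next determine which sites coincide. The canonical Ramsey theorem (Erdős and Rado 1950) states that, for every function $w$ on the $m$-element subsets of $\omega$, there are an infinite set and a set $S$ of positions with this property: on the infinite set, $w(a)=w(b)$ iff $a$ and $b$ agree at the positions in $S$. By homogeneity, each $w_i$ on $m$-element sets has this form on all of $H$. Call the elements of $a$ at the positions in $S$ the *support* of $w_i(a)$.

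If $w_i(a)=w_{i'}(b)$, the two supports are equal. Otherwise some $\alpha$ lies in just one of them. Take a copy of $(a,b)$ in $H$ in which $\alpha$ can be moved without changing the order type. The move changes exactly one side of the equation, contrary to homogeneity.

Moreover, if $w_i(a)=w_{i'}(b)$, then $w_i(a')=w_{i'}(b')$ whenever $|a'|=|a|$, $|b'|=|b|$ and these two sites have the same support. Indeed, we can place copies of $(a,b)$ and $(a',b')$ in $H$ with one common support, and then $w_i(a')=w_i(a)=w_{i'}(b)=w_{i'}(b')$.

Thus the pairs $(m,i)$ fall into classes, called *kinds*, such that two of our sites are equal iff they have the same kind and the same support. We identify each of these sites with the pair of its kind and its support, listed increasingly.

Let $\vec u$ be an injective sequence of $m\le n$ arbitrary objects. Rename the elements of an $m$-element set $a\subseteq H$, in increasing order, to the entries of $\vec u$. This turns $p^a_{j,l}$ into a finite map $p^{\vec u}_{j,l}$ on pairs (kind, subsequence of $\vec u$), which does not depend on $a$. By maximality of the antichain, every finite $\{0,1\}$-valued map is compatible with $p^{\vec u}_{j,l}$ for some $l$.

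**Fusion.** We construct finite maps $g_t$ on pairs $(\lambda,\vec s)$, where $\lambda$ is a kind and $\vec s$ is an injective sequence of binary words of length $t$. Write $\vec s{\restriction}t$ for the sequence of prefixes of length $t$.

Let $g_0$ be empty. To define $g_{t+1}$, first put $g_{t+1}(\lambda,\vec s)=g_t(\lambda,\vec s{\restriction}t)$ whenever the right side is defined. Then extend this map finitely often, so that it includes some $p^{\vec s}_{j,l}$ for each injective sequence $\vec s$ of at most $n$ words of length $t+1$ and each question $j\le t$.

For an injective sequence $\vec x$ in $2^\omega$, let $g(\lambda,\vec x)$ be the eventual value of $g_t(\lambda,\vec x{\restriction}t)$, if there is one. Suppose that $\vec x$ has length at most $n$, that $t>j$, and that $\vec x{\restriction}t$ is injective. Then, for some $l$, the map $g$ includes $p^{\vec y}_{j,l}$ for all $\vec y$ with $\vec y{\restriction}t=\vec x{\restriction}t$. Distinct members of an antichain are incompatible. So $g$ determines a unique answer to each question (a) or (b) about $\vec x$, and this answer is locally constant in $\vec x$.

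The answers about digits define a continuous map $r:2^\omega\to2^\omega$. The answers to questions (a) define values $\chi^*$ on argument tuples whose real entries are linearly ordered points of $2^\omega$: list the distinct points in the given order, and ask the corresponding question.

**Transfer.** Let $Y\subseteq2^\omega$ be countable and well-ordered in any way, and let $\iota:Y\to H$ preserve that well-order. For increasing sequences $\vec y$ in $Y$, give the site $(\lambda,\iota\vec y)$ the bit $g(\lambda,\vec y)$, where defined. This is a partial map $g_Y$ on sites, so each of its finite parts is a condition.

Every question about the reals $\dot c_{\iota y}$ is decided by a finite part of $g_Y$. Any two such parts are compatible, so the answer is unique. For (a) and (b) it is the answer determined by $g$.

Taking $Y=\{x,y\}$ and using questions (b), we see that $r$ is injective. For every $Y$ and all $x,y\in Y$, a finite part of $g_Y$ forces $\dot c_{\iota x}$ and $\dot c_{\iota y}$ to compare as $r(x)$ and $r(y)$ do. Identify $2^\omega$ with $K=r[2^\omega]$ through the homeomorphism $r$. Then $\chi^*$ is an ordered colouring over $(\mathbb Q,K)$ with the required continuity.

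Suppose that some well-order of $K$ admits an accepting run. Let $Y$ be the set of real values in the run, with that well-order, and replace each $y$ by $\dot c_{\iota y}$. Let $\rho_t$ be the value of $\rho$ that $g_Y$ decides for the $t$-th configuration.

For each $t$, one finite part of $g_Y$ decides $\rho_t$ and $\rho_{t+1}$, and forces that the $t$-th step is a step under $\dot\chi$. By (∗), the $\rho_t$ are ordinals that never increase and decrease infinitely often. This is impossible. ∎

The next lemma is a form of the Laver–Devlin theorem (Devlin 1979). We include the derivation of the version that we need.

**Lemma 5.5.** *Given finitely many finite-valued functions $\psi$ on powers of $\mathbb Q$, there is an increasing map $e:\mathbb Q\to\mathbb Q$ such that each $\psi(e\vec x)$ depends only on the type of $\vec x$.*

*Proof.* For $h\le\omega$, a *strong map* of height $h$ is a map $f:2^{<h}\to2^{<\omega}$ such that $f(wd)$ extends $f(w)d$ for $d\in\{0,1\}$, and words of equal length have images of equal length. Milliken's theorem (1979) states the following. For finite $h$ and every finite colouring of the strong maps $f$ of height $h$, there is a strong map $g$ of height $\omega$ such that all maps $gf$ have the same colour.

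Order the words by $w0u<w<w1v$. Strong maps preserve this order, and there is an order isomorphism $\iota:2^{<\omega}\to\mathbb Q$.

For a ranked set $A=\{a_0\prec a_1\prec\cdots\}$, let $\phi_A(a_j)$ be the word of length $j$ whose letter at position $i<j$ is $1$ iff $a_i\wedge a_j=a_i<a_j$. Suppose that $a\wedge b=a\ne b$. Every $u\prec a$ lies on the same side of $a$ and $b$, and $u\wedge a=u$ iff $u\wedge b=u$. So $\phi_A(b)$ extends $\phi_A(a)1$ if $a<b$, and $\phi_A(a)0$ otherwise. It follows that $\phi_A$ is increasing and sends meets to longest common prefixes.

For closed $A\subseteq\mathbb Q$ with $|A|\le h$, there is a strong map $f$ of height $h$ with $f\phi_A=\phi_{\mathbb Q}$ on $A$. To define it, send the prefix of length $j$ of $\phi_A(a)$ to the prefix of length $|\phi_{\mathbb Q}(a_j)|$ of $\phi_{\mathbb Q}(a)$. This is consistent by the previous paragraph. Send each remaining word $wd$ to $f(w)d$, padded with zeros to the length of its level.

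Let $h$ be twice the largest arity. Colour a strong map $f$ by the list of functions $\vec w\mapsto\psi(\iota f\vec w)$, and take $g$ from Milliken's theorem. Put $e=\iota g\phi_{\mathbb Q}$. If $A$ is the closure of $\vec x$ and $f$ is as above, then $\psi(e\vec x)=\psi(\iota gf\phi_A\vec x)$. This depends only on $\phi_A\vec x$, and hence only on the type of $\vec x$. ∎

Passing to limits gives a statement related to the partition theorem of Blass (1981).

**Lemma 5.6.** *A test with a continuous solution has a safe table. If the solution ignores the linear orders on the entries, the table can be chosen neutral.*

*Proof.* Let $\chi^*$ be the solution, over $(\mathbb Q,K)$, and fix an increasing map $v:\mathbb Q\to K$. For each colour symbol and each total preorder $\pi$ on its real argument positions, consider

$$\psi_\pi(\vec q,\vec y)=\chi^*(\vec q,v\vec y;\pi).$$

Use a default value when the ties of $\pi$ are not exactly the equalities in $\vec y$. Let $e$ be given by Lemma 5.5 for these functions. For $\xi\in\mathbb I$, put $\hat e(\xi)=\sup\{ve(y)\mid y<\xi\}$. This is an order embedding $\mathbb I\to K$.

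Take any ranking. Transport it along $\hat e$, and extend the result to a well-order of $K$. With this well-order $\chi^*$ passes, and so does its pullback along $(e,\hat e)$. We show that this pullback is given by a table that does not depend on the ranking.

Let $(\vec q,\vec\xi)$ be an argument tuple with closure $A$, and let $\pi$ be the preorder that the ranking induces on $\vec\xi$. Replace the distinct irrationals $\xi$, in $\prec$-increasing order, by rationals $y<\xi$. Choose each $y$ so close to $\xi$ that all rationals of $[y,\xi]$ are $\prec$-above the rationals of $A$ and the earlier choices.

Each $<$-neighbour $u$ of $\xi$ in $A$ is rational and satisfies $u\wedge\xi=u$, so it also satisfies $u\wedge y=u$. Hence $(\vec q,\vec y)$ has the same type as $(\vec q,\vec\xi)$. If the choices are close enough, continuity gives

$$\chi^*(e\vec q,\hat e\vec\xi;\pi)=\psi_\pi(e\vec q,e\vec y).$$

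The right side depends only on that type. This defines a safe table, with a default value on the types that no argument tuple has.

Two types that differ only in the ranking of the real arguments are realized by one tuple under two rankings, or are not realized at all. This gives the second claim. ∎

*Proof of Theorem 5.3.* A test has finitely many tables. By Theorem 4.1, an algorithm decides whether one of them is safe. It is correct in both the ground model and the extension, and performs the same computation in both.

If the test is solvable in the extension, Lemmas 5.4 and 5.6 give a safe table in the ground model, and hence in the extension. The converse was observed in Section 4. Decidability of the synthesis problem follows by Theorem 3.1(i). ∎

**Corollary 5.7.** *Assume GCH in the ground model, and let $\kappa$ be an infinite cardinal. After adding $\kappa$ Cohen reals, the synthesis problem is decidable iff $\kappa\ge\aleph_\omega$.*

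*Proof.* Under GCH we have $\beth_\omega=\aleph_\omega$. For $\kappa<\aleph_\omega$, the continuum of the extension is $\max(\kappa,\aleph_1)$. Apply Theorems 5.2 and 5.3. ∎

### 5.3 Provable and Borel Policies

In design-time verification one wants a proof that the coalition can win. The search for a safe table decides whether such a proof exists.

**Theorem 5.8.** *(i) Assume that ZFC is consistent. Then ZFC proves that a given instance has a winning policy iff the associated test has a safe table. In particular, this provability is decidable.*

*(ii) An instance has a winning Borel policy iff the associated test has a safe neutral table. In particular, the existence of a winning Borel policy is decidable.*

*Proof.* (i) If there is a safe table, ZFC verifies the finite computation that finds it, and so proves that a policy wins.

Conversely, suppose that ZFC proves that a policy wins. Then it proves that $\mathbb P_{\beth_\omega}$ forces this. By Lemmas 5.4 and 5.6, it proves that the search for a safe table succeeds. If the search in fact failed, ZFC would also verify that computation, and would be inconsistent.

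(ii) By Section 4 and Theorem 3.1(i), a safe neutral table gives a winning Borel policy.

Conversely, take a passing Borel colouring. Fixing the rational arguments and the equalities between the real arguments yields countably many Borel functions on powers of $\mathbb R$. Each has a continuous restriction to a comeager set. By Mycielski's theorem, given countably many comeager sets of tuples, there is a copy $K\subseteq\mathbb R$ of $2^\omega$ all of whose injective tuples lie in the sets of their length (Kechris 1995, Theorems 8.38 and 19.1).

The restriction of the colouring to $K$ is a continuous solution that ignores the linear orders. Lemma 5.6 gives a safe neutral table. ∎

## 6 Conclusion

State-boundedness reduces model checking over the ordered reals to a finite problem, but does not do the same for policy synthesis. If $2^{\aleph_0}<\aleph_\omega$, a liveness objective can force the policy of a single bounded agent to encode an infinite computation. With enough Cohen reals, finite tables and a well-order suffice whenever any policy does. In every model, tables account for all provably winnable instances, and neutral tables for all instances with a winning Borel policy. Our results concern memoryless policies that select messages. They do not cover policies that also choose the results of service calls.

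There are connections with other independence results in computer science. Ben-David et al. (2019) exhibit a learning task that is learnable iff $2^{\aleph_0}<\aleph_\omega$, and Finkel (2009) gives individual automata whose languages have properties independent of ZFC. Gurevich, Magidor, and Shelah (1983) show, assuming the consistency of a weakly compact cardinal, that the complexity of the monadic theory of $\omega_2$ depends on the model. For the synthesis problem, both decidability and undecidability are consistent relative to ZFC alone. We do not know a combinatorial statement about the continuum that is equivalent to its decidability.
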